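# The price of global stability for local feedback tolls in heterogeneous routing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal cost tolls steer identical drivers to an optimal flow, and each link can compute its toll from its own delay function and flow. We ask how much of this survives when drivers differ in their sensitivity to tolls. We study the logit dynamics on networks with several origin-destination pairs, under continuously differentiable local toll rules that keep perceived delays non-negative and non-decreasing. The sensitivities range over an arbitrarily short open interval. We prove that a rule gives global asymptotic stability in every game if and only if each toll is a common multiple of the delay plus a flow-independent term. Every other rule admits a game with two strict equilibria, and a game in which almost no trajectory converges at low noise. For polynomial delays with non-negative coefficients and degree at most $D\ge2$, we determine the least price of anarchy of a stable rule. It is asymptotic to $D/(4\log D)$, although unstable rules come arbitrarily close to $1$.

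## I. Introduction

A toll system is useful if it creates efficient equilibria and if traffic settles on them. When all users value money equally, marginal cost tolls achieve both goals. They make the optimal flow an equilibrium [3], and they make it globally attractive under many evolutionary dynamics [4]. Stability results also exist when route choice is coupled with physical traffic dynamics [5]. These tolls are *local*: they require no knowledge of the demand or of the rest of the network.

For users with different toll sensitivities there are two partial substitutes. A planner who knows the whole game can compute optimal constant tolls [6], [7]. Cianfanelli, Como and Toso [1, Remark 3] observe that constant tolls preserve a convex potential, so that the logit dynamics is globally stable. Alternatively, Brown and Marden [8] give local tolls whose equilibria are arbitrarily close to optimal, whatever the sensitivities. These tolls depend on the flow, and the guarantee concerns equilibria only. It is noted in [1] that feedback tolls destroy the potential, and their design for heterogeneous users is left open.

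The loss of a potential does not by itself imply instability. The logit dynamics is globally stable without a potential on series compositions of parallel networks, and in weighted contractive games [2]. Conditions for a potential to exist are studied in [9]. Multiple equilibria are known to occur when the delays of each population can be chosen freely [10]–[12]. Under a toll rule they cannot be chosen freely: all users see the same delays and tolls, and may perceive almost the same costs. The closest impossibility result that we know is [13], which shows that local tolls that improve the equilibria of some networks must worsen those of others. It does not concern stability.

In this work we find exactly how far the stability guarantee of [1, Remark 3] extends among local rules. It extends to tolls of the form $\kappa\tau_e(f_e)+c_e$, with the same $\kappa$ on all links, and no further. Every other rule fails in two separate ways, through bistability and through non-convergence, with any two distinct sensitivities. We then compute the efficiency loss that this forces for polynomial delays. The first result is in the spirit of the characterizations in [14], [15], where the existence of pure equilibria in all atomic games of a class forces a special cost structure.

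Section II describes the model and gives an example. Section III states the results, and Section IV discusses open problems. The proofs are in the appendices.

### Notation

We write $\mathbf 1$ for the all-ones vector, $\mathbf I$ for the identity, and $M_J$ for the principal submatrix of $M$ indexed by $J$. Vector inequalities are entrywise. A *P-matrix* is a square matrix whose principal minors are all positive.

## II. Model

### A. Routing games with feedback tolls

The network is a directed multigraph with link set $\mathcal E$. There are finitely many populations. Population $p$ has an origin, a destination, a throughput $v_p>0$ and a toll sensitivity $\alpha_p$. Its route set $\mathcal R_p$ consists of all paths from its origin to its destination.

A route flow $z$ is admissible if $z^p\ge0$ and $\mathbf 1^\top z^p=v_p$ for all $p$. It induces the link flow $f=\sum_pA^pz^p$, where $A^p$ is the link-route incidence matrix. Link $e$ has a delay $\tau_e(f_e)$ and a toll $\omega_e(f_e)$. Population $p$ perceives the link delays and route costs
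$$\tau^p_e=\tau_e+\alpha_p\omega_e,\qquad c^p_r(z)=\sum_{e\in r}\tau^p_e(f_e).$$
An admissible flow is a *Wardrop equilibrium* if each population uses only routes of least cost. It is *strict* if each population has a single route of least cost.

Throughout, we fix an interval $\mathcal I=(\alpha_-,\alpha_+)$ with $0<\alpha_-<\alpha_+\le\infty$. We also fix a set $\mathcal D$ of non-decreasing $\mathcal C^1$ functions from $\mathbb R_+$ to $\mathbb R_+$, not all constant.

**Definition 1.** A *local toll rule* $T$ assigns to each $\tau\in\mathcal D$ a $\mathcal C^1$ function $T\tau:\mathbb R_+\to\mathbb R$ such that $\tau+\alpha T\tau$ is non-negative and non-decreasing for all $\alpha\in\mathcal I$. A *$T$-game* is a game as above with $\tau_e\in\mathcal D$, $\omega_e=T\tau_e$ and $\alpha_p\in\mathcal I$.

Every $T$-game is a heterogeneous routing game in the sense of [1]. Subsidies are allowed, and $T$ need not be linear or continuous in $\tau$.

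**Definition 2.** A rule $T$ is *proportional* if there is a single $\kappa\in\mathbb R$ such that $T\tau-\kappa\tau$ is a constant function for every $\tau\in\mathcal D$. The constant may depend on $\tau$.

Tolls are transfers, so we measure efficiency by the total delay $C(f)=\sum_ef_e\tau_e(f_e)$. The *price of anarchy* $\mathrm{PoA}(T)$ is the least $\rho$ such that $C(f)\le\rho\,C(g)$ in every $T$-game, for all equilibrium link flows $f$ and all link flows $g$ induced by admissible flows.

### B. Logit dynamics

At noise level $\eta>0$, the route flows evolve according to
$$\dot z^p_r=G^p_r(z)-z^p_r,\qquad G^p_r(z)=v_p\frac{e^{-c^p_r(z)/\eta}}{\sum_{r'\in\mathcal R_p}e^{-c^p_{r'}(z)/\eta}}.\tag{1}$$
We call this system logit($\eta$). By [1, Theorem 1(iii)], each strict Wardrop equilibrium is the limit as $\eta\to0$ of asymptotically stable fixed points of logit($\eta$), which exist for all small $\eta$.

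**Example 1.** The *two-bridge network* of order $n$ has terminals $t_0,\dots,t_n$. Those with even index are origins, and the others are destinations. There are two disjoint one-way bridges, labelled $+$ and $-$. Each origin has a ramp to the start of each bridge, and each destination has a ramp from the end of each bridge. For $p=1,\dots,n$, population $p$ travels between $t_{p-1}$ and $t_p$, starting from the one that is an origin. It has exactly two routes, one for each bridge.

Take $n=3$. Give the bridges delay $f^4$, the ramps at $t_1,t_2$ delay $280f$, and the ramps at $t_0,t_3$ zero delay. Charge the marginal cost tolls $f\tau'(f)$. Let the throughputs be $(2,3,2)$ and the sensitivities $(1/5,\,5,\,1/5)$. If populations 1 and 3 use bridge $+$ and population 2 uses bridge $-$, the costs are as follows.

| Population | Route used | Other route |
|---|---|---|
| 1 and 3 | 1132.8 | 1153.8 |
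| 2 | 11781 | 12096 |

This flow and its mirror image are strict equilibria, so logit($\eta$) is not globally stable for small $\eta$. Here the sensitivities are far apart and the rule is a particular one. We shall see that neither feature is needed.

## III. Main results

Our first result is a dichotomy.

**Theorem 1.** *Let $T$ be a local toll rule.*

*(i) If $T$ is proportional, then logit($\eta$) has a globally asymptotically stable fixed point in every $T$-game and for every $\eta>0$.*

*(ii) If $T$ is not proportional, let $\alpha\ne\beta$ be any two elements of $\mathcal I$. There are two $T$-games on acyclic networks, in which every population has sensitivity $\alpha$ or $\beta$ and at most two routes, with the following properties.*

- *(a) The first game has two strict Wardrop equilibria with different link flows. Hence logit($\eta$) has at least two asymptotically stable fixed points for all small $\eta$.*
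- *(b) The second game has a unique Wardrop equilibrium, which is also the unique fixed point of logit($\eta$) for every $\eta>0$. For all small $\eta$ this point is unstable, and the trajectory from Lebesgue-almost every initial condition does not converge.*

*Proof.* See Appendix A. ∎

Consequently, the following requirements on $T$, each imposed for all $T$-games and all $\eta>0$, are equivalent:

- logit($\eta$) has a globally asymptotically stable fixed point;
- logit($\eta$) has a unique fixed point;
- every trajectory of logit($\eta$) converges.

We call a rule that meets them *stable*. The stable rules are exactly the proportional ones.

**Remark 1.** Suppose that the delays in $\mathcal D$ are convex and $\mathcal C^2$. Consider the generalized marginal cost rule $T\tau=\kappa_1\tau+\kappa_2f\tau'$, with $\kappa_1\ge0$ and $\kappa_2>0$. It is proportional exactly when there is a single $j$ such that $f\tau'-j\tau$ is constant for every $\tau\in\mathcal D$. Solving this equation shows that the rule is stable if and only if all delays have the form $a+bf^j$ with a common exponent $j$. Two different exponents are enough to produce both failures in Theorem 1(ii).

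We now quantify the cost of stability. For an integer $D\ge2$, let
$$q=\left(\frac{(D+1)^{D+1}}{4D^D}\right)^{1/(D-1)},\qquad \rho_D=\frac{q^2}{4(q-1)}.\tag{2}$$

**Theorem 2.** *Let $D\ge2$, and let $\mathcal D$ be the set of polynomials with non-negative coefficients and degree at most $D$. Then:*

*(i) every stable local toll rule has $\mathrm{PoA}(T)\ge\rho_D$;*

*(ii) for all large enough $\kappa$, the rule $T\tau=\kappa\,(\tau-\tau(0)/q)$ is stable and has $\mathrm{PoA}(T)=\rho_D$.*

*Proof.* See Appendix B. ∎

For instance, $\rho_2=729/704$ and $\rho_4\approx1.168$. Since $q-1\sim(\log D)/D$, we have $\rho_D\sim D/(4\log D)$. Without tolls the price of anarchy is asymptotic to $D/\log D$ [16]. Thus stable local tolls gain asymptotically only a factor of four.

The bound does not depend on the length of $\mathcal I$. With a single known sensitivity, scaled marginal cost tolls are stable and optimal. Any uncertainty about the sensitivities raises the best stable guarantee from $1$ to $\rho_D$.

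**Remark 2.** The loss is caused by the stability requirement alone. Consider the rule $T\tau=\kappa m$ of [8], where $m=\tau+f\tau'$. Up to a factor depending only on the population, perceived delays lie between $(1-\delta)m$ and $m$, where $\delta=1/(1+\alpha_-\kappa)$. At an equilibrium, convexity of $C$ gives
$$C(f)-C(g)\le\sum_em_e(f_e)(f_e-g_e)\le\delta\sum_em_e(f_e)f_e\le\delta(D+1)C(f).$$
Hence $\mathrm{PoA}(T)\to1$ as $\kappa\to\infty$, as shown in [8]. By Remark 1, this rule is unstable for every $\kappa>0$.

A larger gain only postpones the failure. With ramp delay $f$ and bridge delay $f^2$, and for fixed $\alpha<\beta$, the parameter $\epsilon$ of Appendix A equals
$$\frac{(\beta-\alpha)\kappa}{(1+3\alpha\kappa)(1+2\beta\kappa)}.$$
So, as $\kappa\to\infty$, the games of Theorem 1(ii) need only $O(\kappa)$ populations with a choice of route.

**Remark 3.** Tolls with memory do not avoid the obstruction. Suppose that each link runs a controller with an internal state. Suppose also that, for every constant flow $f_e$, the controller has a rest state with toll $T\tau_e(f_e)$, where $T$ is a local toll rule. Every fixed point of (1) then extends to a rest point of the closed loop. By Theorem 1(ii)(a), the closed loop can be globally stable in all games and at all noise levels only if $T$ is proportional. For polynomial delays, Theorem 2(i) then applies to $T$.

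## IV. Conclusions and future research

Among local toll rules, global stability of the logit dynamics on all networks holds only for proportional ones. For polynomial delays this forces a price of anarchy of $\rho_D$, and that value is attained. With heterogeneous users, any two of locality, near-optimality and global stability can be had, but not all three.

Our counterexamples use many origin-destination pairs and background traffic, and they grow as the two sensitivities approach each other. We do not know whether Theorem 1(ii) holds with a single origin-destination pair. We have also not identified the attractors in part (b), or bounded their size from below. Finally, it would be useful to know how much information about the network a planner needs in order to beat $\rho_D$ while keeping stability.

## References

[1] L. Cianfanelli, G. Como, T. Toso, "Stability and bifurcations in transportation networks with heterogeneous users," *IEEE CDC*, 2022. arXiv:2209.06539.

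[2] L. Cianfanelli, G. Como, "On the stability of the logit dynamics in population games," arXiv:2307.03507.

[3] M. Beckmann, C. B. McGuire, C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, 1956.

[4] W. H. Sandholm, "Evolutionary implementation and congestion pricing," *Rev. Econ. Stud.*, 2002.

[5] G. Como, R. Maggistro, "Distributed dynamic pricing of multiscale transportation networks," *IEEE Trans. Autom. Control*, 2022.

[6] R. Cole, Y. Dodis, T. Roughgarden, "Pricing network edges for heterogeneous selfish users," *STOC*, 2003.

[7] L. Fleischer, K. Jain, M. Mahdian, "Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games," *FOCS*, 2004.

[8] P. N. Brown, J. R. Marden, "Optimal mechanisms for robust coordination in congestion games," *IEEE Trans. Autom. Control*, 2018.

[9] F. Farokhi, W. Krichene, A. M. Bayen, K. H. Johansson, "A necessary and sufficient condition for the existence of potential functions for heterogeneous routing games," arXiv:1312.1075.

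[10] H. Konishi, "Uniqueness of user equilibrium in transportation networks with heterogeneous commuters," *Transp. Sci.*, 2004.

[11] I. Milchtaich, "Topological conditions for uniqueness of equilibrium in networks," *Math. Oper. Res.*, 2005.

[12] F. Meunier, T. Pradeau, "The uniqueness property for networks with several origin-destination pairs," arXiv:1206.5120.

[13] P. N. Brown, J. R. Marden, "Can taxes improve congestion on all networks?" *IEEE Trans. Control Netw. Syst.*, 2020.

[14] T. Harks, M. Klimm, "On the existence of pure Nash equilibria in weighted congestion games," *Math. Oper. Res.*, 2012.

[15] R. Gopalakrishnan, J. R. Marden, A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," *Math. Oper. Res.*, 2014.

[16] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, 2003.

[17] J. Hofbauer, W. H. Sandholm, "Evolution in games with randomly disturbed payoffs," *J. Econ. Theory*, 2007.

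[18] M. Fiedler, V. Pták, "On matrices with non-positive off-diagonal elements and positive principal minors," *Czechoslovak Math. J.*, 1962.

[19] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[20] D. Dumrauf, M. Gairing, "Price of anarchy for polynomial Wardrop games," *WINE*, 2006.

## Appendix A. Proof of Theorem 1

We use the following fact twice: an affine function of $\alpha$ that is non-negative on the open interval $\mathcal I$ is either identically zero or positive on all of $\mathcal I$.

*(i)* This is the standard Lyapunov argument [17], with weights. Write $\omega_e=\kappa\tau_e+c_e$ and $w_p=1+\alpha_p\kappa$. Since $\mathcal D$ contains a non-constant function, $1+\alpha\kappa\ge0$ on $\mathcal I$, and hence $w_p>0$. The function
$$V(z)=\sum_e\int_0^{f_e}\tau_e(y)\,dy+\sum_p\frac1{w_p}\Big(\alpha_p\sum_ec_e(A^pz^p)_e+\eta\sum_rz^p_r\log z^p_r\Big)$$
is continuous and strictly convex on the compact set of admissible flows.

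For $z>0$, the derivative $\partial V/\partial z^p_r$ equals $(\eta/w_p)\log(z^p_r/G^p_r)$ plus a term that does not depend on $r$. So every fixed point of (1) is the unique minimizer of $V$. Along trajectories,
$$\dot V=-\sum_p\frac{\eta}{w_p}\sum_r(G^p_r-z^p_r)(\log G^p_r-\log z^p_r)\le0,$$
with equality only at a fixed point. Trajectories are positive at all positive times, and they stay away from the boundary eventually, because $G$ is bounded below by a positive constant. LaSalle's principle gives the claim.

*(ii)* We first reduce the problem to a family of matrices.

Since $T$ is not proportional and $\mathcal D$ contains a non-constant function, the vectors $(\tau'(f),(T\tau)'(f))$ do not all lie on one line through the origin. By continuity, there are $\tau_R,\tau_B\in\mathcal D$ and $\bar f_R,\bar f_B>0$ that give two linearly independent vectors. For $X\in\{R,B\}$, put
$$\sigma_X(a)=\tau_X'(\bar f_X)+a\,(T\tau_X)'(\bar f_X).$$
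Both functions are positive on $\mathcal I$, and their ratio is injective. After exchanging $\alpha$ and $\beta$ if necessary,
$$\frac{\sigma_B(\alpha)}{\sigma_R(\alpha)}=\gamma,\qquad\frac{\sigma_B(\beta)}{\sigma_R(\beta)}=(1+\epsilon)\gamma,\qquad\text{with }\gamma,\epsilon>0.$$

Take the two-bridge network and the populations $1,\dots,n$ of Example 1. Let each bridge be a path of $N_B\ge1$ links with delay $\tau_B$. Let each ramp at $t_i$ be a path of $N_i\ge1$ links with delay $\tau_R$. Fix $H\subseteq\{1,\dots,n\}$, and give population $p$ sensitivity $\beta$ if $p\in H$ and $\alpha$ otherwise.

For each ramp and each bridge, add a background population with sensitivity $\alpha$ that travels from its first node to its last. Such a population has only one route. Its throughput is $\bar f_R-(v_i+v_{i+1})/2$ on a ramp at $t_i$, where $v_0=v_{n+1}=0$, and $\bar f_B-\mathbf 1^\top v/2$ on a bridge. These numbers are positive when $v=(v_1,\dots,v_n)$ is small.

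Let $s_p=(-1)^{p-1}$ and $x_p=s_p(z^p_+-z^p_-)$, with $x_0=x_{n+1}=0$. The state is the vector $x$ in the box $-v\le x\le v$. The two ramps at $t_i$ carry the flows $\bar f_R\pm s_i(x_i-x_{i+1})/2$, and the two bridges carry $\bar f_B\pm s^\top x/2$.

Write $\tau^p_X=\tau_X+\alpha_pT\tau_X$, and define the odd functions
$$\psi^p_X(y)=\tau^p_X(\bar f_X+y/2)-\tau^p_X(\bar f_X-y/2).$$
The signed cost difference $\Delta_p=s_p(c^p_+-c^p_-)$ is
$$\Delta_p(x)=N_{p-1}\psi^p_R(x_p-x_{p-1})+N_p\psi^p_R(x_p-x_{p+1})+N_Bs_p\psi^p_B(s^\top x).$$
The map $\Delta$ is odd, is $\mathcal C^1$ near $0$, and does not depend on $v$. In these coordinates, (1) reads
$$\dot x_p=-v_p\tanh\!\big(\Delta_p(x)/2\eta\big)-x_p.\tag{3}$$
A state is a Wardrop equilibrium if and only if, for all $p$,
$$x_p>-v_p\Rightarrow\Delta_p(x)\le0,\qquad x_p<v_p\Rightarrow\Delta_p(x)\ge0.\tag{4}$$

Let $\hat s_p=(1+\epsilon)s_p$ for $p\in H$, and $\hat s_p=s_p$ otherwise. For $\ell=(\ell_0,\dots,\ell_n)\ge0$, define the matrices $L(\ell)$ and $M$ by
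$$(L(\ell)x)_p=\ell_{p-1}(x_p-x_{p-1})+\ell_p(x_p-x_{p+1}),\qquad M=L(\ell)+\hat ss^\top.$$

**Lemma 1.** *Let $\mathcal U$ be an open ball of matrices centred at $M$. There are lengths $N_B,N_0,\dots,N_n$ and a positive diagonal matrix $\Lambda$ with $\Lambda^{-1}\nabla\Delta(0)\in\mathcal U$ and the following property. For every $x$ near $0$, there is $\tilde M\in\mathcal U$ such that $\Delta(x)=\Lambda\tilde Mx$.*

*Proof.* Let $\Lambda=\gamma N_B\,\mathrm{diag}(\sigma_R(\alpha_p))$ and $N_i=1+\lfloor\gamma N_B\ell_i\rfloor$. Since $(\psi^p_X)'(0)=\sigma_X(\alpha_p)$,
$$\Lambda^{-1}\nabla\Delta(0)=L\big((N_0,\dots,N_n)/\gamma N_B\big)+\hat ss^\top.$$
This tends to $M$ as $N_B\to\infty$. Fix $N_B$ so that it lies in $\mathcal U$. By continuity, $\Lambda^{-1}\nabla\Delta\in\mathcal U$ near $0$. As $\Delta(0)=0$ and $\mathcal U$ is convex, we may take $\tilde M=\int_0^1\Lambda^{-1}\nabla\Delta(\theta x)\,d\theta$. ∎

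The next two lemmas amplify the discrepancy $\epsilon$. Neighbouring populations share ramps, so they tend to shift in opposite directions. Along a chain of such populations the loads on the bridges cancel, while the differences in how they perceive the bridges add up.

**Lemma 2.** *Let $n=2m+1$ with $m>1/\epsilon$, and let $H$ consist of the even indices. There are $\ell\ge0$ and $u>0$ such that $Mu<0$.*

*Proof.* We have $\mathbf 1^\top s=1$, and the mean of the entries of $\hat s$ is $\bar s=(1-m\epsilon)/n<0$. The matrix $L_1=L(0,1,\dots,1,0)$ is the Laplacian of a path. Its kernel is spanned by $\mathbf 1$ and its range is $\mathbf 1^\perp$. Choose $y$ with $L_1y=\bar s\mathbf 1-\hat s$. For $\ell=(0,K,\dots,K,0)$ and $u=\mathbf 1+y/K$,
$$Mu=L_1y+\hat s\,(1+s^\top y/K)=\bar s\mathbf 1+\hat s\,s^\top y/K.$$
For large $K$ we get $u>0$ and $Mu<0$. ∎

**Lemma 3.** *Let $n=6k$ with $k\ge300/\epsilon$, let $H$ consist of the odd indices greater than $4k$, and let $\ell=(0,1,\dots,1)$. Then $M$ is a P-matrix, and there is $u>0$ such that $\mathrm{diag}(u)M$ has an eigenvalue with negative real part.*

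*Proof.* Write $L=L(\ell)=E^\top E$, where $(Ex)_i=x_i-x_{i+1}$ for $1\le i\le n$. Let $S_i$ and $\hat S_i$ be the sums of the first $i$ entries of $s$ and $\hat s$. Then $S_i$ is $1$ for odd $i$ and $0$ for even $i$, and $\hat S_i=S_i+\epsilon\,|H\cap[1,i]|\ge0$. Inverting $E$ gives
$$(L^{-1})_{pp'}=n+1-\max(p,p'),\qquad(L^{-1}\hat s)_p=\sum_{i\ge p}\hat S_i,\qquad s^\top L^{-1}\hat s=\sum_iS_i\hat S_i,\tag{5}$$
and likewise $(L^{-1}s)_p=\sum_{i\ge p}S_i$.

*Principal minors.* For a non-empty index set $J$, the matrix $L_J$ is positive definite and
$$\det M_J=\det L_J\,\big(1+\hat s_J^\top L_J^{-1}s_J\big).$$
The matrix $L_J$ has one diagonal block for each maximal interval of $J$. It suffices to show that each interval contributes a non-negative amount to $\hat s_J^\top L_J^{-1}s_J$.

An interval $\{1,\dots,j\}$ contributes $\sum_{i\le j}S_i\hat S_i\ge0$, by (5) with $j$ in place of $n$.

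For an interval $\{a+1,\dots,b-1\}$ with $a\ge1$, the block is tridiagonal with entries $-1,2,-1$. Let $\lambda_p$ be the affine function of $p$ with $\lambda_a=s_a$ and $\lambda_b=s_b$. On this interval, $L_J^{-1}s_J$ has entries $(s_p-\lambda_p)/4$. Since $|\lambda_p|\le1$, each entry is zero or has the sign of $s_p$, which is the sign of $\hat s_p$. So this contribution is also non-negative, and $M$ is a P-matrix.

*An unstable eigenvalue.* Let $Q=\{1,2k+1,4k+1\}$, $g=(3,2,1)^\top$ and $Y=\epsilon k(k+1)$. By (5),
$$(L^{-1})_Q=2k\,\Gamma,\quad(L^{-1}s)_Q=kg,\quad(L^{-1}\hat s)_Q=kg+Y\mathbf 1,\quad s^\top L^{-1}\hat s=3k+Y/2,$$
where $\Gamma_{ij}=g_{\max(i,j)}$. The Sherman–Morrison formula gives
$$\frac{(M^{-1})_Q}{2k}=\Gamma-\frac{(kg+Y\mathbf 1)g^\top}{2+6k+Y}=Z+\delta\,hg^\top,$$
where $\delta=k/(2+6k+Y)$, $c=2/k$, $h=(6+c)\mathbf 1-g$, and
$$Z=\Gamma-\mathbf 1g^\top=\begin{pmatrix}0&0&0\\-1&0&0\\-2&-1&0\end{pmatrix}.$$
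Since $Z^3=0$, the characteristic polynomial of $Z+\delta hg^\top$ is
$$\lambda^3-\delta\big(\lambda^2g^\top h+\lambda\,g^\top Zh+g^\top Z^2h\big)=\lambda^3-a_1\lambda^2+a_2\lambda-a_3,$$
with $a_1=\delta(22+6c)$, $a_2=\delta(16+5c)$ and $a_3=\delta(3+c)$. As $c\le2$ and $\delta<1/(\epsilon k)\le1/300$,
$$a_1a_2\le884\,\delta^2<3\delta\le a_3.$$
In terms of the roots,
$$a_1a_2-a_3=(\lambda_1+\lambda_2)(\lambda_1+\lambda_3)(\lambda_2+\lambda_3).$$
For a real cubic, this product is non-negative whenever all roots have non-negative real part. Therefore $(M^{-1})_Q$ has an eigenvalue with negative real part.

Finally, let $u_p=1$ for $p\in Q$, and let $u_p\to\infty$ for $p\notin Q$. The eigenvalues of $(\mathrm{diag}(u)M)^{-1}=M^{-1}\mathrm{diag}(u)^{-1}$ converge to those of $(M^{-1})_Q$, together with $n-3$ zeros. So for suitable $u$ one of them has negative real part, and so does its reciprocal. ∎

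We can now prove the two claims.

*(a)* Take $M$ and $u$ from Lemma 2, and a ball $\mathcal U$ on which $\tilde Mu<0$. Apply Lemma 1, and set $v=\theta u$ with $\theta>0$ small. Then $\Delta(v)=\theta\Lambda\tilde Mu<0$, and $\Delta(-v)>0$ by oddness. By (4), the states $x=v$ and $x=-v$ are strict equilibria. Their flows differ on the ramps at $t_0$. The statement on fixed points follows from [1, Theorem 1(iii)].

*(b)* Take $M$ and $u$ from Lemma 3, and a ball $\mathcal U$ on which both conclusions of that lemma hold with this $u$. Apply Lemma 1, and set $v=\theta\Lambda^{-1}u$ with $\theta>0$ small.

For a P-matrix $\tilde M$ and any $x\ne0$, there is an index $p$ with $x_p(\tilde Mx)_p>0$ [18]. Hence every state $x\ne0$ has $x_p\Delta_p(x)>0$ for some $p$. By (3) and (4), such a state is neither a fixed point nor a Wardrop equilibrium. The state $x=0$ is both.

The Jacobian of (3) at $0$ is
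$$-\mathbf I-\frac{\theta}{2\eta}\,\mathrm{diag}(u)\,\Lambda^{-1}\nabla\Delta(0).$$
For all small $\eta$ it has an eigenvalue with positive real part, so $0$ is unstable.

By the centre-stable manifold theorem [19, Theorem III.7], the orbits of the time-one map that stay close to $0$ lie in a disc of positive codimension, which is a null set. A convergent trajectory must converge to the only fixed point. Its initial condition therefore lies in one of the countably many preimages of this disc under iterates of the time-one map. These preimages are null, because that map is a $\mathcal C^1$ local diffeomorphism. ∎

## Appendix B. Proof of Theorem 2

The inequality (6) below is of the kind used to bound the price of anarchy of untolled polynomial delays without constant term, which is studied in [20]. We include the calculation and claim no novelty for it.

For the moment let $q>1$ be arbitrary, and put $\mu=q/(q-1)$. For $j\ge1$, define
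$$\phi_j=\max_{x\ge0}\big(\mu x^j-(\mu-1)x^{j+1}\big)=\mu\,q^j\frac{j^j}{(j+1)^{j+1}}.$$
The unique maximizer is $x_j=qj/(j+1)$. Testing $x=1$ shows that $\phi_j\ge1$, with equality exactly when $q=1+1/j$.

The ratio $\phi_D/\phi_1$ increases with $q$. It is less than $1$ at $q=1+1/D$ and greater than $1$ at $q=2$, and it equals $1$ at the value of $q$ in (2). Fix that value. Then
$$x_1<1<x_D,\qquad\phi_1=\phi_D=\rho_D>1.$$
Since $\log\phi_j$ is convex in $j$, we have $\phi_j\le\rho_D$ for $1\le j\le D$. Equivalently, for all real $f,g\ge0$,
$$f^{j+1}-\rho_D\,g^{j+1}\le\mu f^j(f-g),\qquad1\le j\le D,\tag{6}$$
with equality when $j\in\{1,D\}$ and $f=x_jg$.

*(i)* A stable rule is proportional by Theorem 1. Fix $\alpha\in\mathcal I$. After division by $1+\alpha\kappa>0$, the perceived delays on links with delays $f$ and $f^D$ are $f+b_1$ and $f^D+b_D$, for some constants $b_1,b_D$.

Let $y=(1-1/x_D)/(1/x_1-1)>0$, and let $W$ be large. Consider one population with sensitivity $\alpha$ and throughput $(1+y)W$, which has two disjoint routes. The first is a path of $\lceil W^{D-1}/y\rceil$ links with delay $f$. The second is a single link with delay $f^D$. This game has a unique Wardrop equilibrium.

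Measure flows in units of $W$ and delays in units of $W^D$. As $W\to\infty$, the true route delays and the normalized perceived ones both converge uniformly to $f_1/y$ and $f_2^D$. The constants $b_1,b_D$ disappear in the limit. Hence the equilibrium converges to $f=(y,1)$, where both routes have delay $1$.

By the choice of $y$, the flow $g=(y/x_1,\,1/x_D)$ has the same total as $f$. In the limit game, the equality cases of (6) give
$$C(f)-\rho_D\,C(g)=\mu(f_1-g_1)+\mu(f_2-g_2)=0.$$
The ratio of total delays therefore tends to $\rho_D$, and $\mathrm{PoA}(T)\ge\rho_D$.

*(ii)* The tolls are non-negative and non-decreasing, and the rule is proportional. It is therefore a stable local toll rule. Take
$$\kappa\ge\frac{\mu-1}{\alpha_-(\rho_D-1)},$$
and write $\tau_e(f)=\sum_{j=0}^Da_{ej}f^j$. After division by $1+\alpha_p\kappa$, population $p$ perceives the delay $\lambda_pa_{e0}+\sum_{j\ge1}a_{ej}f^j$, where
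$$\mu\lambda_p=1+\frac{\mu-1}{1+\alpha_p\kappa}\in[1,\rho_D].$$

Let $z$ be a Wardrop equilibrium and $\tilde z$ any admissible flow, with link flows $f$ and $g$. Put
$$B_p=\sum_ea_{e0}(A^pz^p)_e,\qquad\tilde B_p=\sum_ea_{e0}(A^p\tilde z^p)_e.$$
Summing the equilibrium conditions over the populations gives
$$\sum_e\sum_{j\ge1}a_{ej}f_e^j(f_e-g_e)+\sum_p\lambda_p(B_p-\tilde B_p)\le0.\tag{7}$$
Since $\mu\lambda_p\in[1,\rho_D]$, we have $B_p-\rho_D\tilde B_p\le\mu\lambda_p(B_p-\tilde B_p)$. Together with (6), this shows that $C(f)-\rho_D\,C(g)$ is at most $\mu$ times the left side of (7). Hence $\mathrm{PoA}(T)\le\rho_D$, and part (i) gives equality. ∎
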